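# Lower Bounds on the Number of Long Steps in M-convex Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oki and Shioura minimize an integer-valued M-convex function of $n$ variables with $O(n^2K)$ computations of a long step length, where $-K$ is the steepest slope at the initial point. We ask how many such computations are necessary when the number of function evaluations is bounded independently of the diameter of the domain. For deterministic algorithms the worst-case answer is exactly $K\lfloor n^2/4\rfloor$, so their algorithm cannot be improved by a single step. For randomized algorithms we prove a lower bound arbitrarily close to $K(n-1)$ and an expected upper bound of $3Kn\log_2 n$. We also give a polyhedral M-convex function on which long-step steepest descent, with a suitable choice among ties, never terminates.

## 1 Introduction

A descent algorithm alternates between choosing a direction and finding how far to move in it. In discrete optimization the first task is often local, while the second requires a search whose cost grows with the range of the variables. For example, in a network with several sources and sinks, a path search tells us whether more flow can be sent between a given pair. Finding how much can be sent is a maximum flow problem. It is therefore natural to count computations of the second kind separately.

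We study this count for the minimization of an integer-valued M-convex function $f$ on $\mathbb Z^n$. Let $L$ bound the diameter of its domain, and suppose that the steepest slope at the initial point is at least $-K$. The algorithm M-LSD2 of Oki and Shioura [8] follows a direction $\chi_i-\chi_j$ until the slope changes. We call the computation of this step length a *step query*. Their algorithm makes $O(n^2K)$ step queries and, apart from these, $O(n^2K)$ function evaluations. Thus its dependence on $L$ is confined to the step queries.

**Our Contribution.** We allow an algorithm to make both kinds of queries at arbitrary points, and we do not require it to be a descent method. In the lower bounds it may make $Q$ evaluations, where $Q$ is any function of $n$ and $K$, and $L$ is taken sufficiently large.

1. Every deterministic algorithm needs $K\lfloor n^2/4\rfloor$ step queries in the worst case (Theorem 3.3), and M-LSD2 never makes more (Proposition 3.2). The same lower bound holds for the number of iterations of long-step steepest descent under any deterministic tie-breaking rule that sees only the iterates and the function values next to them (Corollary 3.4).
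2. A randomized algorithm making fewer than $K(n-1)$ step queries succeeds with arbitrarily small probability (Theorem 4.1).
3. There is a randomized algorithm, always correct, that makes $O(Kn^6\log n)$ evaluations and at most $3Kn\log_2n$ step queries in expectation. With $O(Kn^2\log\log L)$ further evaluations it becomes deterministic (Theorem 4.2).

The third result shows that the second is tight up to a factor $O(\log n)$. It also shows that neither hypothesis of the first can be dropped: for large $n$, the quadratic bound fails once we allow random choices or of order $\log\log L$ evaluations.

Our lower bounds concern step queries rather than running time, and the hard instances are large. Their diameter is doubly exponential in $Q+n^2K$ in Theorem 3.3, and exponential in $n^2K$ in Corollary 3.4.

Finally, it is left open in [8, Section 5] whether long-step steepest descent terminates on polyhedral M-convex functions when ties are broken arbitrarily. A short example with six variables shows that it need not (Proposition 5.1).

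**Related Work.** With unit step length, the exact number of iterations of steepest descent is known [11]. Scaling algorithms [10, 12] run in time polynomial in $n$ and $\log L$, and Hochbaum [3] proved that some dependence on $L$ is unavoidable already for separable resource allocation in comparison-based models. Nearly quadratic lower bounds on the number of evaluations or membership tests were recently obtained for general convex functions by Kerger [5] and for general convex bodies by Vempala [13]. Those results do not address M-convex instances or step queries. We know of no earlier quadratic lower bound on step queries, and of no earlier subquadratic upper bound, in the model above.

Our algorithm borrows two ideas. Inspecting candidates in random order, and computing a value only when a cheap test shows that it matters, goes back to Chan [1] and, for spanning trees, is related to the sampling lemma of Karger, Klein and Tarjan [4]. Treating elements joined by very large capacities as one unit recalls the contraction step of Orlin [9]. The example in Section 5 uses the golden-ratio recurrence known from non-terminating runs of the Ford–Fulkerson method (see Zwick [14]).

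**Organization of This Paper.** Section 2 sets up the notation and the query model. Deterministic algorithms are treated in Section 3, randomized algorithms in Section 4, and polyhedral functions in Section 5. Two proofs are deferred to the Appendix.

## 2 Preliminaries

Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $\chi_i$ for the $i$-th unit vector and $x(X)=\sum_{i\in X}x(i)$. A *pair* is an ordered pair of distinct elements of $N$. A set *separates* a pair if it contains exactly one of its ends. When pairs are regarded as edges of a graph, their orientation is ignored. The standard facts recalled in this section can be found in [2, 6].

**M-convex function.** A function $f:\mathbb Z^n\to\mathbb Z\cup\{+\infty\}$ with nonempty $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* if the following holds.

> **(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies $f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j)$.

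All domains in this paper are bounded. For $x\in\operatorname{dom}f$ put
$$f'(x;i,j)=f(x+\chi_i-\chi_j)-f(x),\qquad \varphi(x)=\min_{i,j\in N}f'(x;i,j)\le0 .$$
The vector $x$ is a minimizer exactly when $\varphi(x)=0$. If $x$ and $x+\chi_i-\chi_j$ lie in $\operatorname{dom}f$, the *long step length* is
$$\bar c(x;i,j)=\max\{\lambda\in\mathbb Z_+\mid f(x+\lambda(\chi_i-\chi_j))=f(x)+\lambda f'(x;i,j)\}.$$
Otherwise we set $\bar c(x;i,j)=0$. Since $f$ is convex along $\chi_i-\chi_j$, the equation in braces holds for all $\lambda$ between $0$ and the maximum.

**M-convex set and exchange capacity.** A set $B\subseteq\mathbb Z^n$ is *M-convex* if its indicator function is. Adding a linear function, restricting to an integer box that meets the domain, and the substitution $x\mapsto-x$ all preserve M-convexity. The minimizers of an M-convex function form an M-convex set.

For a bounded M-convex set $B$, the function $\rho(X)=\max_{y\in B}y(X)$ is submodular, and
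$$B=\{y\in\mathbb Z^n\mid y(X)\le\rho(X)\ (X\subseteq N),\ y(N)=\rho(N)\}.$$
For every chain of subsets, some $y\in B$ satisfies $y(X)=\rho(X)$ for all members $X$ of the chain.

For $x\in B$, the *slack* $s_x(X)=\rho(X)-x(X)$ is non-negative and submodular. Hence $s_x(X\cap Y)$ and $s_x(X\cup Y)$ are at most $s_x(X)+s_x(Y)$. The *(exchange) capacity* of a pair at $x$ is
$$c(x;i,j)=\max\{\lambda\in\mathbb Z_+\mid x+\lambda(\chi_i-\chi_j)\in B\}=\min\{s_x(X)\mid i\in X,\ j\notin X\}.$$
One membership test decides whether a capacity is at least a given number. For disjoint $I,J\subseteq N$, there is a set $X$ with
$$I\subseteq X\subseteq N\setminus J,\qquad s_x(X)\le\sum_{i\in I,\,j\in J}c(x;i,j).\tag{2.1}$$
Indeed, take $X=\bigcup_{i\in I}\bigcap_{j\in J}X_{ij}$, where $X_{ij}$ attains the minimum for $(i,j)$.

**Query model.** For positive integers $K$ and $L$, let $\mathcal F(n,K,L)$ be the class of integer-valued M-convex functions $f$ such that $\mathbf 0\in\operatorname{dom}f$, $\varphi(\mathbf 0)\ge-K$, and $\operatorname{dom}f$ has $\ell_\infty$-diameter at most $L$. An algorithm is given $n,K,L$ and must output a minimizer. It may ask for $f(x)$ (an *evaluation*) or for $\bar c(x;i,j)$ (a *step query*), with any $x\in\mathbb Z^n$ and any pair $(i,j)$. Only queries are counted.

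**Example 2.1 (Parallel arcs).** Partition $N$ into nonempty sets $S$ and $T$. For $i\in S$, $j\in T$ and $k=1,\dots,K$, take an arc $(i,j,k)$ from $i$ to $j$ with unit cost $-k$ and integer capacity $u(i,j,k)\ge1$. We call $k$ the *level* of the arc. Let $\partial\xi(v)$ be the net outflow of a flow $\xi$ at $v$. Define $f_u(x)$ as the least cost of an integer flow $\xi$ with $0\le\xi\le u$ and $\partial\xi=x$, and as $+\infty$ if there is none.

As a minimum cost flow function, $f_u$ is M-convex. We have $\varphi(\mathbf 0)=-K$, the diameter is at most the total capacity, and the unique minimizer is $\partial u$. A flow with boundary $y$ carries $y(S)$ units in total. Therefore, for every $W\ge0$,
$$\text{the values } f_u(y)\text{ with } y(S)\le W\text{ depend only on the numbers }\min\{u(e),W\}.\tag{2.2}$$

## 3 Deterministic Algorithms

### 3.1 Review of the Long-Step Algorithm

The basic long-step algorithm M-LSD of [8] picks any pair with $f'(x;i,j)=\varphi(x)<0$, moves to $x+\bar c(x;i,j)(\chi_i-\chi_j)$, and repeats.

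The variant M-LSD2 works in phases. A phase starting at $x$ scans all pairs $(i,j)$ once, grouped by $i$. It takes a long step from the current vector $y$ whenever $f'(y;i,j)=\varphi(x)$. By [8, Theorem 3.4], each phase strictly increases $\varphi$.

A phase can be viewed as linear optimization over an M-convex set. We prove this in Section A.1.

**Proposition 3.1.** *Let $x\in\operatorname{dom}f$ with $k=-\varphi(x)>0$. Put*
$$S=\{i\mid f'(x;i,j)=-k\text{ for some }j\},\qquad T=N\setminus S,$$
$$B=\{y\in\operatorname{dom}f\mid f(y)=f(x)-(k/2)\|y-x\|_1\}.$$

*(i) $B$ is an M-convex set containing $x$.*

*(ii) If $y\in B$ and $f'(y;i,j)\le-k$, then $(i,j)\in S\times T$ and $y+\chi_i-\chi_j\in B$. In particular, $\varphi(y)>\varphi(x)$ for every $y$ maximizing $y(S)$ over $B$.*

*(iii) Membership in $B$ is decided by one evaluation. An exchange capacity of $B$ is computed by one evaluation and at most one step query.*

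By (ii), a phase of M-LSD2 stays in $B$ and makes step queries only for pairs in $S\times T$. There are at most $K$ phases, which gives the following count.

**Proposition 3.2.** *On $\mathcal F(n,K,L)$, the algorithm M-LSD2 started at $\mathbf 0$ makes $O(n^2K)$ evaluations and at most $K\lfloor n^2/4\rfloor$ step queries.*

### 3.2 A Matching Lower Bound

In the rest of this section, let $m=K\lfloor n^2/4\rfloor$ and $\mu=\lceil\log_2m\rceil$.

**Theorem 3.3.** *Let $Q\in\mathbb Z_+$ and $\log_2L\ge2^{Q+m}(2\mu+7)$. Every deterministic algorithm that minimizes each function in $\mathcal F(n,K,L)$ with at most $Q$ evaluations makes at least $m$ step queries on some function in this class.*

Thus, for fixed $n$ and $K$, even $o(\log\log L)$ evaluations do not save one step query.

Call a tie-breaking rule for M-LSD *local* if its choice depends only on the iterates so far and on the values of $f$ at these iterates and their neighbors $x+\chi_i-\chi_j$. Fixed priorities, cyclic orders, and rules based on the lengths of earlier steps are local. For such rules the proof gives much smaller instances.

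**Corollary 3.4.** *For every deterministic local tie-breaking rule, there is a function in $\mathcal F(n,K,m4^m)$ on which M-LSD started at $\mathbf 0$ takes at least $m$ long steps.*

### 3.3 Proof of Theorem 3.3

We use Example 2.1 with $|S|=\lfloor n/2\rfloor$, so that there are $m$ arcs. An adversary will choose the capacities so that an evaluation determines none of them and a step query determines at most one. This requires a bound on the step length that does not involve the undetermined capacities.

**Lemma 3.5.** *Let $x$ and $x+\chi_i-\chi_j$ lie in $\operatorname{dom}f_u$.*

*(i) If $(i,j)\notin S\times T$, then $\bar c(x;i,j)\le x(S)$.*

*(ii) If $(i,j)\in S\times T$, and $k$ is a level such that $k=1$ or $u(i,j,k)>x(S)$, then*
$$\bar c(x;i,j)\le x(S)+\sum_{l\ge k}u(i,j,l).$$

*Proof.* Vectors in $\operatorname{dom}f_u$ are non-negative on $S$ and non-positive on $T$, and $|x(v)|\le x(S)$ for all $v$. This gives (i).

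For (ii), let $\Lambda$ be the claimed bound and $g(\lambda)=f_u(x+\lambda(\chi_i-\chi_j))$. Suppose that $\bar c(x;i,j)\ge\Lambda+1$. Then
$$g(\Lambda+1)-g(\Lambda)=g(1)-g(0).\tag{3.1}$$
Take a flow attaining $g(\Lambda+1)$. At least $\Lambda+1$ units leave $i$, and at most $x(S)$ units enter $T\setminus\{j\}$. So more than $\sum_{l\ge k}u(i,j,l)$ units go from $i$ to $j$, and some arc $(i,j,l)$ with $l<k$ carries flow. Removing one unit from that arc shows that $g(\Lambda+1)-g(\Lambda)\ge-l>-k$.

In particular $k>1$, so $u(i,j,k)>x(S)$. We can therefore add one unit on $(i,j,k)$ to a flow attaining $g(0)$. This gives $g(1)-g(0)\le-k$, contradicting (3.1). ∎

The adversary keeps integers $\alpha\le\beta$ and declares each arc *fixed*, with a specified capacity, or *free*. A *candidate* is a capacity vector with the specified values on the fixed arcs and with values in $[2^\alpha,2^\beta]$ on the free arcs. The following conditions are maintained.

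- **(A1)** The fixed capacities sum to at most $2^\alpha$.
- **(A2)** Among the arcs from $i$ to $j$, the fixed ones have higher levels than the free ones.
- **(A3)** For every candidate $u$, all answers given so far are correct for $f_u$.

Initially all arcs are free, $\alpha=0$, and $\beta=\lfloor\log_2L\rfloor-\mu$. Every candidate then gives a function in $\mathcal F(n,K,L)$, and the set of candidates will only shrink.

Consider a query at a point $x$, and let $\gamma=\lfloor(\alpha+\beta)/2\rfloor$. We describe the answer first, and check afterwards that $\alpha\le\beta$ is preserved.

*Case 1: $x(S)>m2^\gamma$.* Set $\beta:=\gamma$. Every candidate now has total capacity at most $m2^\gamma$, so $x\notin\operatorname{dom}f_u$. The answer is $+\infty$ for an evaluation and $0$ for a step query.

*Case 2: $x(S)\le m2^\gamma$.* Put $W=2^{\gamma+\mu+1}$, so that $x(S)<W$. If the query is a step query for a pair $(i,j)\in S\times T$ that has a free arc, fix its free arc of highest level at capacity $W$. Whether or not an arc is fixed, set $\alpha:=\gamma+\mu+3$, so that $2^\alpha=4W$.

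The fixed capacities now have a sum $V\le2W$, so (A1) and (A2) hold. By (2.2), all candidates agree at every $y$ with $y(S)\le4W$. This determines the answer to an evaluation. It also determines whether $x$ and $x+\chi_i-\chi_j$ both lie in the domain.

If they do, apply Lemma 3.5. In part (ii), let $k$ be the level of the newly fixed arc, or $k=1$ if the pair had no free arc. By (A2), every candidate satisfies $\bar c(x;i,j)\le x(S)+V$. Hence the step length is determined by the values of $f_u$ at points $y$ with
$$y(S)\le2x(S)+V<4W.\tag{3.2}$$
It is therefore the same for all candidates, and the adversary returns it. This preserves (A3).

In both cases the new value of $\beta-\alpha$ is at least half the old value minus $\mu+3$. So the quantity $\beta-\alpha+2\mu+6$ keeps at least half of its value in each query. Initially it is at least $2^{Q+m}(2\mu+7)$. Hence $\beta-\alpha\ge1$ holds throughout the first $Q+m$ queries.

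Now suppose that the algorithm always makes at most $Q$ evaluations and at most $m-1$ step queries. By (A3), it stops within these bounds when run against the adversary. Some arc is then still free. Take two candidates that differ only on this arc. The algorithm gives the same output for both, but their unique minimizers $\partial u$ are different, a contradiction. ∎

*Proof of Corollary 3.4.* We use only Case 2, with $W=4^t$ after $t$ steps. We maintain (A2) and the following conditions:

- at most $t$ arcs are fixed, and their capacities sum to at most $W$;
- the current vector satisfies $x(S)<W$;
- all choices of the free capacities in $[W,4^m]$ produce the same run so far.

Let $t<m$. Some arc is free and has capacity greater than $x(S)$, so $x\ne\partial u$ and another step is taken. By (2.2), all candidates agree at $x$ and its neighbors, so the rule selects the same pair for all of them. Answer as in Case 2. By (3.2) and $V\le2W$, the conditions hold again with $4W$ in place of $W$. Thus at least $m$ steps are taken, and the total capacity is at most $m4^m$. ∎

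### 3.4 Some Remarks

**Remark 3.6.** For $K=1$ we have $f_u(x)=-x(S)$ on the domain, and a step query at a feasible point returns an exchange capacity. Hence, under the hypotheses of Theorem 3.3, maximizing $x(S)$ over an M-convex set from a given initial point takes $\lfloor n^2/4\rfloor$ exchange capacity computations in the worst case.

**Remark 3.7.** In the same case $K=1$, a step query at a feasible point reveals $f_u$ on the whole ray. So the factor $\lfloor n^2/4\rfloor$ remains necessary if long steps are replaced by exact line searches along these rays.

## 4 Randomized Algorithms

### 4.1 Lower and Upper Bounds

The adversary of Section 3 makes the capacities increase in the order in which the algorithm asks about them. This cannot be done against a random order, but a bound linear in $n$ survives. Its proof is given in Section A.2.

**Theorem 4.1.** *Let $Q\in\mathbb Z_+$ and $\varepsilon>0$. For all sufficiently large $L$, there is a probability distribution on $\mathcal F(n,K,L)$ with the following property. For every randomized algorithm making at most $Q$ evaluations, the probability that it outputs a minimizer after fewer than $K(n-1)$ step queries is at most $\varepsilon$.*

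In particular, such an algorithm that is always correct needs at least $(1-\varepsilon)K(n-1)$ step queries in expectation on some instance. The next theorem matches this up to a logarithmic factor. We do not know whether that factor can be removed.

**Theorem 4.2.** *Let $L\ge4$. The functions in $\mathcal F(n,K,L)$ can be minimized*

*(i) by a randomized algorithm that is always correct, with $O(Kn^6\log n)$ evaluations and an expected number of at most $3Kn\log_2n$ step queries;*

*(ii) by a deterministic algorithm, with $O(K(n^6\log n+n^2\log\log L))$ evaluations and at most $Kn\log_2n$ step queries.*

We have not tried to optimize the number of evaluations.

By Proposition 3.1, it suffices to solve the following problem at most $K$ times, spending $O(n^2)$ evaluations each time to set it up:

> Given a bounded M-convex set $B$, a vector $x^\circ\in B$ and a partition $(S,T)$ of $N$, maximize $y(S)$ over $B$.

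We count membership tests and capacity computations. Pairs in $S\times T$ are called *improving*. For $x\in B$ and $C\subseteq N$, the *slice*
$$B[x,C]=\{y\in B\mid y(v)=x(v)\ (v\notin C)\}$$
is an M-convex set on the ground set $C$. Pairs in $C$ have the same capacities in the slice as in $B$.

### 4.2 Use of Spanning Trees

Membership tests approximate a capacity well once its order of magnitude is known. We first find $n-1$ numbers that give all the orders of magnitude we need.

Let the *weight* of a pair $(i,j)$ be the largest power of two not exceeding $c(x^\circ;i,j)$, or $0$ if this capacity is $0$. The $n(n-1)$ pairs form a weighted multigraph on $N$.

**Lemma 4.3.** *A maximum-weight spanning tree $F$, together with its weights, can be found with $O(n^2)$ membership tests and an expected number of at most $(n-1)(1+\ln n)$ capacity computations. It can also be found deterministically with $O(n^2\log\log L)$ membership tests alone.*

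*Proof.* For the second claim, find every weight by binary search on its exponent.

For the first, insert the pairs in uniformly random order while maintaining a maximum-weight spanning forest. If the new pair joins two components, compute its capacity and add it. Otherwise, let $\theta$ be the least weight on the forest path between its ends. The new weight exceeds $\theta$ exactly when the capacity is at least $\max\{1,2\theta\}$, which one test decides. Only in that case do we compute the capacity and exchange the two edges.

If the $r$-th pair causes a computation, it belongs to every maximum-weight spanning forest of the first $r$ pairs. At most $n-1$ of these pairs have this property. Given the set of the first $r$ pairs, each is equally likely to be last. So the expected number of computations is at most
$$\sum_{r=1}^{n(n-1)}\min\{1,(n-1)/r\}\le(n-1)(1+\ln n).\qquad∎$$

We next cut $F$ at large gaps between its weights. This gives a hierarchy of *clusters*, each of which spans a subtree of $F$. The set $N$ is a cluster. For a cluster $C$ with $|C|\ge2$ and subtree $F[C]$, we make the following definitions.

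- $a(C)$ is the least weight in $F[C]$.
- $b(C)$ is the least weight $b$ in $F[C]$ such that no weight in $F[C]$ lies in the interval $(b,n^4b]$.
- The *children* of $C$ are the components left after deleting from $F[C]$ all edges of weight at most $b(C)$. They are clusters, and there are at least two of them.

Consecutive weights of $F[C]$ between $a(C)$ and $b(C)$ differ by a factor of at most $n^4$. Hence
$$a(C)\le b(C)\le n^{4n}a(C),\qquad a(D)>n^4b(C)\ \text{ for every child $D$ with }|D|\ge2.\tag{4.1}$$

The clusters are computed at $x^\circ$, but they describe $B$ at all of its points. To state this, define the *width* of $X\subseteq N$ by
$$w(X)=\max_{y,z\in B}\,(y(X)-z(X)).$$
For every $y\in B$ we have $w(X)=s_y(X)+s_y(N\setminus X)$.

**Lemma 4.4.** *Let $C$ be a cluster with $|C|\ge2$.*

*(i) Every child $D$ of $C$ satisfies $w(D)\le n^2b(C)$.*

*(ii) For every $y\in B$, the pairs in $C$ whose capacity at $y$ is at least $a(C)/n^2$ form a connected graph on $C$.*

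The saving over M-LSD2 comes from the next lemma. That algorithm makes one step query for each steepest pair containing an element $v$. If the other elements are connected by pairs of much larger capacity, one query is enough to settle the coordinate $v$.

**Lemma 4.5.** *Let $x\in B$, $v\in U\subseteq N$ with $|U|\ge2$, and $g\in\mathbb Z_+$. Suppose that*

*(a) the capacities at $x$ of the improving pairs in $U$ that contain $v$ sum to at most $g$;*

*(b) a spanning tree $G$ of $U\setminus\{v\}$ is given whose pairs have capacity at least $ng$ at $x$.*

*Then one capacity computation yields $x'\in B[x,U]$ with $\|x'-x\|_1\le2(n-1)g$ such that $B[x',U\setminus\{v\}]$ contains a maximizer of $y(S)$ over $B[x,U]$.*

Both lemmas are proved in Section 4.3. The following procedure acts on a current vector $x\in B$ and changes only its coordinates in $C$. Steps 1 and 2 establish condition (a) for the elements outside a largest child, and Step 3 settles these elements.

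**Procedure** SOLVE($C$)

**Step 0:** If $|C|=1$, return. Let $D_1,\dots,D_r$ be the children of $C$, where $D_1$ is a largest one. Set $A:=C\setminus D_1$ and $\eta:=\lfloor a(C)/n^{2n+2}\rfloor$. Call an improving pair in $C$ *active* if it has an end in $A$.

**Step 1:** Run SOLVE($D_2$), …, SOLVE($D_r$).

**Step 2:** Let $h\ge0$ be the least integer with $2^h(\eta+1)\ge n^2b(C)$. For $\delta=2^h(\eta+1),\,2^{h-1}(\eta+1),\dots,\eta+1$, do the following: while some active pair has $c(x;i,j)\ge\delta$, set $x:=x+\delta(\chi_i-\chi_j)$.

**Step 3:** From the pairs in $C$ of capacity at least $a(C)/n^2$ at $x$, choose a spanning tree $G$ of $C$ that contains a spanning tree of $D_1$. Set $U:=C$. For $p=1,\dots,|A|$, delete a leaf $v\in A$ from $G$, apply Lemma 4.5 with $g=g_p:=n^{2p-1}\eta$, and set $x:=x'$ and $U:=U\setminus\{v\}$.

**Step 4:** Run SOLVE($D_1$).

The algorithm computes $F$ by Lemma 4.3 and runs SOLVE($N$) from $x=x^\circ$.

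### 4.3 Proof of Theorem 4.2

*Proof of Lemma 4.4.* Let $\emptyset\ne X\subsetneq N$ and $y\in B$. Write $c_y(X)$ for the largest capacity at $y$ of a pair separated by $X$. There are at most $n^2/2$ such pairs. Applying (2.1) to $(X,N\setminus X)$ and to $(N\setminus X,X)$ gives the second inequality in
$$c_y(X)\le w(X)\le(n^2/2)\,c_y(X).\tag{4.2}$$
The first follows from the definition of width.

Let $t(X)$ be the largest weight of an edge of $F$ separated by $X$. Since $F$ is a maximum-weight spanning tree, $t(X)$ is also the largest weight of any pair separated by $X$. So (4.2) with $y=x^\circ$ gives
$$t(X)\le w(X)\le n^2t(X).\tag{4.3}$$

(i) We show $t(D)\le b(C)$ by induction from the top of the hierarchy. An edge of $F[C]$ leaving $D$ was deleted, so its weight is at most $b(C)$. An edge of $F$ leaving $C$ has weight at most $b(C')$ by induction, where $C'$ is the parent of $C$. By (4.1), $b(C')<a(C)\le b(C)$. Now apply (4.3).

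(ii) We may assume $a(C)>0$. Then $w(C)<a(C)/n^2$. For $C=N$ this holds because $w(N)=0$, and otherwise it follows from (i) and (4.1).

Let $\emptyset\ne X\subsetneq C$. Since $X$ separates an edge of $F[C]$, we have $w(X)\ge a(C)$ by (4.3). By (4.2), some pair separated by $X$ has capacity at least $a(C)/n^2$ at $y$. This exceeds $w(C)$, so $C$ does not separate the pair. One of its ends is in $X$, so both are in $C$. As $X$ was arbitrary, the graph is connected. ∎

*Proof of Lemma 4.5.* We work in the slice $B[x,U]$. In this proof $\rho$ and the slacks refer to the slice, and $S,T$ stand for $S\cap U$ and $T\cap U$. Negating all vectors, interchanging $S$ and $T$, and reversing all pairs leaves the statement unchanged. So we may assume $v\in S$.

We first show that some maximizer has $v$-th coordinate
$$\tau=\min\{x(v)+g,\ \rho(\{v\})\}.$$
The chain $\{v\}\subseteq S$ gives a maximizer with $v$-th coordinate $\rho(\{v\})$. The chain $S\setminus\{v\}\subseteq S$ gives one with $v$-th coordinate $\ell=\rho(S)-\rho(S\setminus\{v\})\le\rho(\{v\})$. The maximizers form an M-convex set, so every integer between these two values also occurs.

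By (a) and (2.1), there is a set $X$ with $v\in X\subseteq S$ and $s_x(X)\le g$. By submodularity,
$$\ell\le\rho(X)-\rho(X\setminus\{v\})\le x(X)+g-x(X\setminus\{v\})=x(v)+g.$$
Thus $\ell\le\tau\le\rho(\{v\})$, as required.

It remains to reach a vector with $v$-th coordinate $\tau$. Put
$$z=x+g\sum_{(i,j)\in G}(\chi_i-\chi_j),$$
and let $X\subseteq U$. If some $(i,j)\in G$ has $i\in X$ and $j\notin X$, then (b) gives $s_z(X)\ge ng-(n-2)g\ge g$. Otherwise,
$$s_z(X)=s_x(X)+g\,|\{(i,j)\in G\mid i\notin X,\ j\in X\}|.$$
Hence $z$ belongs to the slice, and $s_z(X)\ge g$ whenever $X$ separates a pair of $G$.

Take any $j\in U\setminus\{v\}$. A set containing $v$ but not $j$ either equals $\{v\}$ or separates a pair of $G$. Since $z(v)=x(v)$, it follows that
$$\lambda:=\min\{g,\ c(z;v,j)\}=\min\{g,\ \rho(\{v\})-x(v)\}.$$
One capacity computation gives $\lambda$. The vector $x'=z+\lambda(\chi_v-\chi_j)$ lies in the slice and satisfies $x'(v)=\tau$ and $\|x'-x\|_1\le2(n-1)g$. ∎

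We also need two bounds on the change of a capacity. For $x,y\in B$, every slack at $y$ differs from that at $x$ by at most $\|y-x\|_1/2$. Therefore
$$|c(y;i,j)-c(x;i,j)|\le\|y-x\|_1/2.\tag{4.4}$$
Moreover,
$$c(y;i,j)\le c(x;i,j)+w(D)\qquad\text{if $i,j\in D$ and $y$ agrees with $x$ on $D$.}\tag{4.5}$$
To see this, let $X$ attain $c(x;i,j)$. Then $X\cap D$ contains $i$ but not $j$, and $s_y(X\cap D)=s_x(X\cap D)\le s_x(X)+s_x(D)\le c(x;i,j)+w(D)$.

**Lemma 4.6.** *SOLVE($C$) is well defined and replaces $x$ with a maximizer of $y(S)$ over $B[x,C]$. Outside its recursive calls, it makes $O(n^5\log n)$ membership tests and $|A|$ capacity computations.*

*Proof.* We use induction on $|C|$. The case $|C|=1$ is trivial.

*Step 1.* We claim that afterwards every active pair has capacity at most $n^2b(C)$. Such a pair has an end in some $D_l$ with $l\ge2$. If $D_l$ separates the pair, its capacity is at most $w(D_l)$ by (4.2). Otherwise both ends lie in $D_l$, and the capacity was $0$ when SOLVE($D_l$) returned. Since then, only coordinates outside $D_l$ have changed, so the capacity is at most $w(D_l)$ by (4.5). The claim follows from Lemma 4.4(i).

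*Step 2.* When the stage for $\delta$ begins, all active pairs have capacity at most $2\delta$. By (2.1), there are sets $X_1,X_2$, each of slack at most $n^2\delta/2$, such that
$$S\cap A\subseteq X_1\subseteq N\setminus(T\cap C),\qquad S\cap C\subseteq X_2\subseteq N\setminus(T\cap A).$$
A move along an active pair $(i,j)$ increases neither slack. It decreases the slack of $X_1$ by $\delta$ if $i\in A$, and that of $X_2$ by $\delta$ if $j\in A$. So the stage has at most $n^2$ moves and needs $O(n^4)$ tests.

By (4.1) and the choice of $\eta$, we have $n^2b(C)/(\eta+1)\le n^{6n+4}$. Hence there are $O(n\log n)$ stages. After the last stage, every active pair has capacity at most $\eta$.

*Step 3.* The tree $G$ exists by Lemma 4.4(ii), applied to $C$ and, if $|D_1|\ge2$, to $D_1$. Here we use $a(D_1)\ge a(C)$. The tree is found with $O(n^2)$ tests. As long as $G$ contains an element of $A$, an element farthest from $D_1$ is a leaf in $A$.

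Before round $p$, the vector has moved by at most $2d_p$ in $\ell_1$-norm since the end of Step 2, where $d_p=(n-1)(g_1+\dots+g_{p-1})$. We have
$$\eta+d_p\le g_p/n.$$
Indeed, this is an equality for $p=1$, and $g_p/n+(n-1)g_p\le ng_p=g_{p+1}/n$.

By (4.4), each active pair has capacity at most $g_p/n$ in round $p$. Every improving pair in $U$ containing $v$ is active, so condition (a) of Lemma 4.5 holds. Again by (4.4), each pair of $G$ has capacity at least
$$a(C)/n^2-d_p\ge(n^{2n}-n^{2p-2})\,\eta\ge n^{2p}\eta=ng_p,$$
where we used $p\le n-1$. This is condition (b).

*Step 4.* Steps 1 and 2 do not change the set $B[x,C]$. By Lemma 4.5, the slice $B[x,U]$ contains a maximizer over that set after every round of Step 3. At the end $U=D_1$, and SOLVE($D_1$) finds such a maximizer by induction. ∎

There are at most $n-1$ clusters with two or more elements, so SOLVE($N$) makes $O(n^6\log n)$ membership tests. If an element belongs to the set $A$ of a cluster $C$, the child containing it has at most $|C|/2$ elements. This happens at most $\log_2n$ times for each element. So SOLVE($N$) makes at most $n\log_2n$ capacity computations.

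Theorem 4.2 now follows from Proposition 3.1, Lemma 4.3, and the inequality $(n-1)(1+\ln n)\le2n\log_2n$. ∎

## 5 An Example for Polyhedral M-convex Functions

For a polyhedral M-convex function on $\mathbb R^n$ [7], the algorithm PM-LSD of [8] is M-LSD with directional derivatives as slopes and with real step lengths. It is proved in [8] that the scanning order of M-LSD2 ensures finite termination when the domain is bounded. We show that some restriction on the order is necessary.

**Proposition 5.1.** *There is a polyhedral M-convex function on $\mathbb R^6$ with bounded domain on which PM-LSD has an infinite run converging to a point that is not a minimizer.*

*Proof.* Let $S=\{1,2,3\}$ and $T=\{1',2',3'\}$. Take the six arcs $(i,j')$ with $i\ne j$, each of cost $-2$ and capacity $2$. Add one extra arc from $1$ to $2'$ of cost $-1$ and capacity $1$. Let $f(y)$ be the least cost of a real flow with boundary $y$. This function is polyhedral M-convex [7].

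Let $Z$ be the set of boundaries of feasible flows that avoid the extra arc. Then $f(y)\ge-2y(S)$, with equality exactly on $Z$. So at a point of $Z$ all slopes are at least $-2$, and a direction $\chi_i-\chi_{i'}$ has slope $-2$ for exactly as long as it stays in $Z$.

Let $x^*\in Z$ be the boundary of the flow that saturates the six arcs. It is not a minimizer, because the extra arc can still be used. For $q\in\mathbb R^3$ with $q_1+q_2+q_3\le2$, put
$$y_q=x^*-\sum_{i=1}^3q_i(\chi_i-\chi_{i'}).$$
Considering unused capacities, we see that $y_q\in Z$ if and only if a non-negative flow on the six arcs sends $q_i$ out of $i$ and $q_i$ into $i'$ for each $i$. This holds if and only if
$$q_i\le q_j+q_k\qquad(\{i,j,k\}=\{1,2,3\}).$$
The condition is necessary because $i$ sends only to $j'$ and $k'$. It is sufficient because we can put $(q_i+q_j-q_k)/2$ on the arc $(i,j')$.

Consequently, if $y_q\in Z$ and $q_i>|q_j-q_k|$, then $\chi_i-\chi_{i'}$ is a steepest descent direction at $y_q$. The long step in this direction replaces $q_i$ with $|q_j-q_k|$.

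Let $r=(\sqrt5-1)/2$, so that $1=r+r^2$, and start from $q=(1,r,r^2)$. Always reduce the largest entry. Since $r^{t+1}-r^{t+2}=r^{t+3}$, the entries after $t$ steps are $r^t,r^{t+1},r^{t+2}$ in some order. The run is infinite and converges to $x^*$. ∎

## Appendix

## A Omitted Proofs

### A.1 Proof of Proposition 3.1

We first show that every pair with $f'(x;i,j)=-k$ lies in $S\times T$. Otherwise $f'(x;j,l)=-k$ for some $l$. Apply (M-EXC) to $x+\chi_j-\chi_l$, $x+\chi_i-\chi_j$ and the index $j$. Either possible exchange produces the vectors $x$ and $x+\chi_i-\chi_l$. So $-2k\ge f'(x;i,l)\ge-k$, a contradiction.

Let $y\in\operatorname{dom}f$ and $d=\|y-x\|_1/2$. Applying (M-EXC) repeatedly, each time moving $y$ one unit toward $x$, we obtain pairs $(i_1,j_1),\dots,(i_d,j_d)$ with
$$y-x=\sum_{p=1}^d(\chi_{i_p}-\chi_{j_p}),\qquad f(y)-f(x)\ge\sum_{p=1}^df'(x;i_p,j_p)\ge-kd.\tag{A.1}$$

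(i) If $y\in B$, all these pairs have slope $-k$ and hence lie in $S\times T$. So $B$ is contained in the box
$$H=\{y\mid y\ge x\text{ on }S,\ y\le x\text{ on }T\}.$$
On $H\cap\operatorname{dom}f$ we have $d=y(S)-x(S)$. By (A.1), $B$ is therefore the set of minimizers of $f(y)+k\,y(S)$ over $H$. This set is M-convex.

(ii) Let $y'=y+\chi_i-\chi_j$ and $d'=\|y'-x\|_1/2\le d+1$. By (A.1) and the hypothesis,
$$f(x)-kd'\le f(y')\le f(x)-k(d+1).$$
Hence $d'=d+1$ and $y'\in B$. It follows that $y'(S)=y(S)+1$, that is, $(i,j)\in S\times T$.

(iii) The first claim is immediate from the definition of $B$. Let $y\in B$. If $y+\chi_i-\chi_j\notin B$, the capacity is $0$. Otherwise the function $z\mapsto f(z)+k\,z(S)$ has slope $0$ at $y$ in the direction $\chi_i-\chi_j$, and it stays constant for exactly $\bar c(y;i,j)$ steps. The capacity is then the largest $\lambda\le\bar c(y;i,j)$ with $y+\lambda(\chi_i-\chi_j)\in H$. ∎

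### A.2 Proof of Theorem 4.1

We use Example 2.1 with $T=\{n\}$. On the hyperplane $x(N)=0$ we then have $f_u(x)=\sum_{i<n}\psi_i(x(i))$. Each $\psi_i$ is convex and piecewise linear, with breakpoints
$$0=p_{i,0}<p_{i,1}<\dots<p_{i,K},$$
domain $[0,p_{i,K}]$, and slope $-(K-k+1)$ on its $k$-th piece. The lengths of the pieces are the arc capacities. The minimizer has $x(i)=p_{i,K}$ for all $i<n$.

Put $q=Q+K(n-1)$, and take an integer $M\ge\max\{2,\ 2^{q+1}qn/\varepsilon\}$. Choose the lengths $p_{i,k}-p_{i,k-1}$ independently and uniformly from $\{1,\dots,M^{K-k+1}\}$. The resulting function lies in $\mathcal F(n,K,L)$ whenever $L\ge2nM^K$. By fixing the random choices of the algorithm, we may assume that it is deterministic.

Initially the $K(n-1)$ positive breakpoints are *hidden*. At each step query $(x;i,j)$ with $i<n$, we *reveal* the smallest hidden breakpoint of $\psi_i$, if there is one.

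Consider a point $x$ that the algorithm queries or outputs. Call it *critical* if, at the moment it is produced,
$$p_{i,k}\le x(i)\le p_{i,K}\tag{A.2}$$
holds for some $i<n$, where $p_{i,k}$ is the smallest hidden breakpoint of $\psi_i$. A correct output after fewer than $K(n-1)$ step queries is critical, and it is among the first $q$ points produced. So it suffices to bound the probability that one of the first $q$ points is critical.

We claim that the answer to a query at a non-critical point $x$ is determined by the revealed breakpoints, including the one revealed at this query, and by one bit telling whether $x\in\operatorname{dom}f_u$. This is clear if $x\notin\operatorname{dom}f_u$. Otherwise each $x(i)$ lies below all breakpoints of $\psi_i$ that were hidden before the query, so $f_u(x)$ is determined. The length $\bar c(x;i,j)$ is the smaller of two distances: from $x(i)$ to the next larger breakpoint of $\psi_i$, and from $x(j)$ to the next smaller breakpoint of $\psi_j$. Here a distance counts as $0$ if there is no such breakpoint, and it is omitted for the index $n$. The breakpoints involved are zero or revealed, which proves the claim.

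For $\sigma\in\{0,1\}^q$, define the *$\sigma$-run* by answering the $t$-th query according to this rule, with $\sigma_t$ in place of the true bit. The run stops if the rule yields no answer. The true run coincides with some $\sigma$-run until its first critical point has been produced.

Fix $\sigma$, $t\le q$ and $i<n$. In the $\sigma$-run, the $t$-th point $x$ and the choice of which breakpoints have been revealed depend only on the revealed values. Conditioned on these values, the lengths of the pieces ending at hidden breakpoints remain independent and uniform.

Let $p_{i,k}$ be the smallest hidden breakpoint of $\psi_i$, if there is one, and condition also on the lengths of the later pieces. Then (A.2) holds for at most
$$1+M+\dots+M^{K-k}\le2M^{K-k}$$
of the $M^{K-k+1}$ possible lengths of the $k$-th piece. Its probability is thus at most $2/M$. Summing over $\sigma$, $t$ and $i$ gives the bound $2^q\cdot q\cdot n\cdot 2/M\le\varepsilon$. ∎
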